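# Mutual Learning Provably Helps Long-Tailed Diffusion Models: Bias-Free Bounds and the Exponent 4/7

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained on long-tailed data generate rare classes poorly. Das, Fu, Hashemi and Gupta couple one score network per class through a mutual learning penalty of weight β and bound the worst-class KL error of individual gradient descent. Their bound contains a constant that never vanishes, and it is smallest at β = 0. We remove the constant and prove that mutual learning improves the rate. If the rarest class has $n_*$ samples and there are enough similar classes, the statistical error falls from $n_*^{-1/2}$ to $n_*^{-4/7}$, at $\beta\approx n_*^{1/7}$. With uniformly weighted teachers, the exponent 4/7 is exact for the score error over general frozen features. Weighting the head classes can raise it to 2/3. Finally, a negative β followed by guided sampling attains, up to logarithms, the minimax worst-class KL rate for classes that share a network up to bounded offsets.

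## 1 Introduction

Labeled data usually has a few large classes and many small ones, and conditional diffusion models degrade on the small ones [12]. Das et al. [1] address this with a game. Each class fits its own score network and is also pulled toward the predictions of the others. For width $m$ and $T_{train}$ gradient steps, their Theorem 1 states

$$\max_y D_{KL}\lesssim \text{approximation}+\tilde O\Big(\frac{m^2}{\sqrt{T_{train}}}+\beta+\frac1{\sqrt{mn_*}}+\frac1m\Big)+\text{sampling}+\bar{\mathcal C}.\tag{1}$$

The constant $\bar{\mathcal C}$ does not shrink with data or computation. They ask whether it can be removed, and what effect the teacher distribution $Q$ has. Since (1) only increases with β, a more basic question also remains:

*"Does mutual learning help the tail, and by how much?"*

Our main results are the following.

1. We prove a bound without $\bar{\mathcal C}$ whose variance term **decreases** in β (Theorem 1). For $K$ similar classes and uniform $Q$, it gives the rate $n_*^{-4/7}+(Kn_*)^{-1/2}$. No tuning of β or of the stopping time improves the exponent 4/7 in the score error (Theorem 2).
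2. We quantify the effect of $Q$. If some class has $n_*^{4/3}$ samples, a non-uniform $Q$ gives $n_*^{-2/3}$.
3. Suppose the class networks lie within distance $h$ of their mean. The same dynamics, with $\beta\le0$ and a guided output, gives $h/\sqrt{n_*}+1/\sqrt n$, where $n$ is the total sample size. This is minimax optimal in KL (Theorem 3).
4. With common features and equal time weights, the Nash gap tends to zero for every fixed $\beta>-1$ (Proposition 1). In the full generality of [1], we remove $\bar{\mathcal C}$ and replace $\beta+T_{train}^{-1/2}$ by $\beta^2+T_{train}^{-1}$ for $\beta\le1$ (Proposition 3).

## 2 Related Works

**Long-Tailed Learning for Diffusion Models.** The closest work is [1], which builds on class-balancing regularization [12]. Yang and Madrid Padilla [17] prove upper bounds for a pooled score plus a group offset, over different function classes. They leave lower bounds, optimization and discretization open. Personalized diffusion under overlap conditions is studied in [10]. Theorems 1 and 3 cover all three of these issues for frozen features.

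**Deep Mutual Learning.** The method is due to [20], and the convergence argument of [1] follows [21]. Kernel models of distillation between learners appear in [2, 13]. We know of no earlier proof that the game of [1] improves a statistical rate.

Our analysis reduces the game to gradient descent in the multi-task kernel of Evgeniou and Pontil [5]. Rates with a shared term and an offset term are familiar for task-averaged risk [4], as is the second-order bias of averaged local estimators [19]. Our guided output has the form of classifier-free guidance [6], and negative β resembles negative correlation learning [9].

**Training and Sampling of Score-based Diffusion Models.** For a single distribution, [7] obtains the rate $n^{-2/5}$ for early-stopped random features, and [8] treats shallow networks. We use the sampling theorem of [3] and the spectral view of early stopping [18]. The constant $\bar{\mathcal C}$ disappears by the standard denoising identity [16]. The new difficulty is the dependence on β.

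## 3 Basics of Score-Based Diffusion Generative Models

**Notations.** There are $K=|\mathcal Y|$ classes. Class $y$ has $n_y$ independent samples, $n=\sum_yn_y$, and $n_*=\min_yn_y$. Parameters carry the Frobenius norm, operators carry the operator norm, and $\|a\|_A^2=\langle a,Aa\rangle$.

The symbol $\lesssim$ hides absolute constants. The symbol $\tilde O$ hides polynomials in $d,T,b,c_\phi,B$ and $\log(mnNT_{train}/(\alpha\delta))$. These quantities are defined below.

### 3.1 Forward and Backward Processes

The forward process in $\mathbb R^d$ is $X_t=e^{-t}X_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-2t}$ and $\xi\sim\mathcal N(0,I)$. Its density is $p_t(\cdot|y)$. Fix a grid $\alpha=t_0<\dots<t_N=T$ with $0<\alpha<1\le T$ and steps $\gamma_j=t_j-t_{j-1}\le\kappa\min\{1,t_{j-1}\}$.

Given a score estimate $s$, the sampler of [1] starts from $\mathcal N(0,I)$. It runs $d\bar Y=(\bar Y+2s)\,dt+\sqrt2\,d\bar W$ from level $T$ to level α, freezing $s$ at the start of each step. Denote its output law by $q_s$.

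### 3.2 Training via Denoising Score Matching

Define
$$\|f\|_y^2=\sum_j\gamma_j\,\mathbb E_{x\sim p_{t_j}(\cdot|y)}\|f(x,t_j)\|^2,\qquad \mathcal E_y(s)=\|s-\nabla\log p(\cdot|y)\|_y^2 .$$
Let $u_2^2$ bound the second moments of the data. By [3, Theorem 1] and its extension there to general covariance,
$$D_{KL}(p_\alpha(\cdot|y)\,\|\,q_s)\lesssim\mathcal E_y(s)+E_{samp},\qquad E_{samp}=(d+u_2^2)(\kappa^2N+\kappa T+e^{-2T}).\tag{2}$$

As in [1], each datum $x_0$ is noised once per level: $x_j=e^{-t_j}x_0+\sigma_{t_j}\xi_j$, with independent $\xi_j$. The denoising identity is
$$\mathbb E[-\xi_j/\sigma_{t_j}\mid x_j]=\nabla\log p_{t_j}(x_j|y).\tag{3}$$

## 4 Long-Tailed Learning

### 4.1 Neural Network Architecture for Score Parametrization

We take $s_\theta=s_0+\theta\phi(x,t)$ with trainable $\theta\in\mathbb R^{d\times m}$. The frozen parts satisfy $\|\phi\|,\|s_0\|\le c_\phi(1+\|x\|_\infty)$ for some $c_\phi\ge1$. We write $\mathcal E_y(\theta)=\mathcal E_y(s_\theta)$ and $\|\theta\|_y=\|\theta\phi\|_y$.

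The network of [1] has $s_0=0$ and $\phi=m^{-1/2}\,\mathrm{ReLU}(Wx+Ue(t))$, with bounded i.i.d. neurons. Its output layer is $A=\sqrt m\,\theta$. The factor $m^{-1/2}$ in (1) comes from bounding $\|A\|$, which shrinks the model to zero as $m$ grows. With $\|\theta\|$ bounded instead, that term is $n_*^{-1/2}$.

### 4.2 The Mutual Learning Game

For one noised sample, set
$$\Phi\theta=\big(\sqrt{\gamma_j}\,\theta\phi(x_j,t_j)\big)_j,\qquad Y=\big(\sqrt{\gamma_j}\,(-\xi_j/\sigma_{t_j}-s_0(x_j,t_j))\big)_j .$$
Stack these over class $y$ and divide by $\sqrt{n_y}$ to obtain $\Phi_y$ and $Y_y$. Player $y$ minimizes
$$\tfrac12\|\Phi_y\theta_y-Y_y\|^2+\frac\beta2\sum_zQ(z)\,\|\Phi_y(\theta_y-\theta_z)\|^2.\tag{4}$$
This is the empirical objective of [1] with time weights $\lambda=\omega=1$. If the classes have different features, each network in (4) is evaluated with its own features, on the data of class $y$. The Nash gap is the largest decrease in (4) that one player can obtain alone.

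Write $\hat H_y=\Phi_y^*\Phi_y$ and $H_y=\mathbb E\hat H_y$, so that $\|\theta\|_y=\|\theta\|_{H_y}$. A bar denotes the $Q$-average over classes.

### 4.3 Algorithm

**Algorithm 1 (Individual Gradient Descent [1]).** Start from $\theta_y^0=0$. For $T_{train}$ rounds, all players simultaneously take a gradient step of size η on (4). From the last networks $s_y$, output one of:

- the **plain** score $s_y$;
- the **guided** score $(1+\beta)s_y-\beta\bar s$.

The updates are those of [1]. We report the last iterate, whereas [1] reports the iterate of smallest Nash gap. Define the training times
$$\tau=\eta T_{train},\qquad\tau_\beta=(1+\beta)\tau,\qquad\tau_+=\beta_+\tau,\quad\text{where }\beta_+=\max\{1,1+\beta\}.$$

## 5 Main Result

**Assumption 1.** There is $b\ge1$ such that, in every class, every coordinate of $X_0$ satisfies $\mathbb P(|X_{0,i}|>bs)\le2e^{-s^2/2}$ for all $s\ge0$.

This is weaker than the compact support assumed in [1]. Fix any comparators $u_y$ with $\|u_y\|\le B$, independent of the data, and put
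$$\mathcal A=\max_y\mathcal E_y(u_y),\qquad\Delta=\max_y\|u_y-\bar u\|_y,\qquad h\ge\max_y\|u_y-\bar u\| .$$
The teacher distribution enters through
$$\nu=\min_{Q(z)>0}n_z,\qquad n_Q=\min_{Q(z)>0}\frac{n_z}{Q(z)} .$$
Finally, let $\Lambda\ge1$ be the least number such that $H_y\preceq\Lambda(H_z+I/\tau_+)$ for all $y$ and all $z$ with $Q(z)>0$.

**Remark 1.** These definitions impose no condition on the classes. We always have $\Delta=\tilde O(1)$ and $\Lambda=\tilde O(\tau_+)$, and we may take $h\le2B$. Also, Λ is at most the largest density ratio between two classes. For ReLU features, sampling an infinite-width network with coefficients bounded by $B$ gives comparators for which $\mathcal A$ is at most twice its error plus $\tilde O(1/m)$. This is inequality (V) of Appendix A applied to the neurons, as in [1, 7].

**Theorem 1.** *Suppose Assumption 1 holds. There are $G,C_1=\tilde O(1)$ with the following property. Let $\beta>-1$, let $Q$ be arbitrary, and let*
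$$\eta\le\frac1{2G^2\beta_+},\qquad\tau\ge1,\qquad\tau_+\le\frac{n_*}{C_1}.$$
*Let the features be common to all classes, or be independent ReLU draws of width $m\ge n_*^9$. In the second case, compute $\mathcal A,\Delta,h,\Lambda$ with the features of class 1. Define*
$$\mathcal T=\mathcal A+\frac1\tau+\frac{h^2}{\tau_\beta}+\frac\tau{n_Q}+\Big(\frac{\tau_\beta}\nu\Big)^2 .$$
*Then, with probability at least $1-\delta$, the following hold for all $y$.*

1. *If $\beta\ge0$, the plain output satisfies*
$$\mathcal E_y=\tilde O\Big(\mathcal A+\frac1{(1+\beta)\tau}+\frac\tau{(1+\beta)n_y}+\Big(\frac\beta{1+\beta}\Big)^2(\Delta^2+\Lambda\mathcal T)\Big).\tag{5}$$
2. *If $\beta\le0$, the guided output satisfies*
$$\mathcal E_y=\tilde O\big(\tau_\beta/n_y+\Lambda\mathcal T\big).\tag{6}$$

*The same bounds, plus $O(E_{samp})$, hold for $D_{KL}(p_\alpha(\cdot|y)\|q_s)$.*

**Corollary 1 (Full Error Analysis).** *With at most $n_*$ gradient steps, and apart from $O(E_{samp})$, the worst-class KL error obeys the following bounds.*

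*(a) Arbitrary classes. For any $0\le\beta\le n_*^{-1/4}$, the plain output achieves $\tilde O(\mathcal A+n_*^{-1/2})$.*

*(b) Similar classes. Let*
$$\varepsilon_Q=n_*^{-2/3}+n_Q^{-1/2}+(n_*\nu)^{-2/7}.$$
*For $1+\beta=\max\{1,1/(n_*\varepsilon_Q^2)\}$, the plain output achieves $\tilde O(\Delta^2+\Lambda(\mathcal A+\varepsilon_Q))$. Uniform $Q$ gives $\varepsilon_Q\asymp n_*^{-4/7}+(Kn_*)^{-1/2}$. Any $Q$ supported on classes of size at least $n_*^{4/3}$ gives $\varepsilon_Q\asymp n_*^{-2/3}$.*

*(c) Shared network with offsets. Let $n_*^{-1/2}\le h\le2B$ and $Q(z)=n_z/n$. For a suitable $\beta\le0$, the guided output achieves*
$$\tilde O\Big(\Lambda\Big(\mathcal A+\frac h{\sqrt{n_*}}+\frac1{\sqrt n}\Big)\Big).$$

### 5.1 Proof sketch of Theorem 1

Each player measures disagreement on different data, so the gradients of (4) need not form a gradient field. However, in the variables $v_y=(1+\beta)\theta_y-\beta\bar\theta$, the dynamics is preconditioned gradient descent on a single least-squares problem.

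**Proposition 1 (Training and the Nash gap).** *Take common features, $\beta>-1$, $Q$ of full support, and η as in Theorem 1. With probability $1-\delta$, the $Q$-average of the players' squared gradient norms at step $k\ge1$ is $\tilde O(1)/(\min\{1,1+\beta\}\,\eta k)$. Moreover, the Nash gap tends to zero geometrically.*

The main step shows that the average network is accurate, even when the individual $v_y$ are noisy.

**Proposition 2 (The teacher).** *Under the conditions of Theorem 1 with common features, with probability $1-\delta$, for all $y$ and $k\le T_{train}$,*
$$\frac{k+1}{T_{train}}\,\|\bar\theta^k-\bar u\|^2_{H_y+I/\tau}=\tilde O(\Lambda\mathcal T).$$

Each player then performs ordinary gradient descent toward this teacher, with its own noise divided by $1+\beta$. Appendix B gives the details.

A separate, elementary argument covers every configuration allowed in [1].

**Proposition 3 (Arbitrary weights and features).** *Allow time weights $\lambda>0$ and $\omega\ge0$ in the two terms of (4), and class-specific features of any width. Let $\beta\ge0$ and $\eta\le1/(G^2\max_t(\lambda+\beta\omega))$. Project each step onto the strategy space $\|\theta\|\le B$, and average the iterates. With probability $1-\delta$, the Nash gap on this space is $\tilde O(\beta^2+1/\tau)$, and the λ-weighted score error of each class satisfies*
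$$\mathcal E_y^\lambda\le\min_{\|u\|\le B}\mathcal E^\lambda_y(u)+\tilde O\big(\beta^2+1/\tau+B/\sqrt{n_y}\big).$$
*Here $\tilde O$ also hides $\max\lambda$ and $\max\omega/\lambda$.*

### 5.2 Interpretation of the Main Result and Implications for Long-tailed Learning

For many similar classes, uniform $Q$ and large β, the bound (5) reduces to
$$\frac1\tau+\frac\tau{\beta n_*}+\Big(\frac{\beta\tau}{n_*}\Big)^2 .$$
The second term is the benefit. Mutual learning suppresses a class's own noise, so training can continue longer.

The third term is the cost. The noised copies of a datum are dependent, so all classes can overfit in a common direction that averaging does not cancel. The three terms balance at $\tau=n_*^{4/7}$ and $\beta=n_*^{1/7}$.

For $\beta<0$, the guided networks learn their common part faster than their offsets. This also helps when the classes are too different to pool. For example, at $h=n_*^{-1/4}$ and $n\ge n_*^{3/2}$, part (c) gives $n_*^{-3/4}$. Both the separate-training rate and the pooling bias $h^2$ are then $n_*^{-1/2}$.

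## 6 Lower Bounds

**Theorem 2 (The exponent 4/7 is exact).** *Fix $c\ge1$ and let $n_*$ be large in terms of $c$. Assume:*

- *$K\ge2$, $Q$ is uniform, and $\frac1K\sum_y1/n_y\ge1/(cn_*)$;*
- *$n,N,T_{train}\le n_*^c$;*
- *$2\le T\le c\log n_*$, $\kappa\le1/4$, and $n_*^{-c}\le\alpha\le(4\log n_*)^{-2}$.*

*For every $\beta\ge0$ and $\eta\le1/(2T(1+\beta))$, there is an instance with identical Gaussian classes, $d\le2\log n_*$, $s_0=-x$, $\|\phi\|^2\le2$, $B=\Lambda=1$ and $\mathcal A=\Delta=0$, on which the plain output satisfies*
$$\mathbb E\max_y\mathcal E_y\ge n_*^{-4/7}/\operatorname{polylog}(n_*).$$

The condition on the class sizes holds for every power law $n_y\propto y^{-r}$, with $c=r+1$.

**Theorem 3 (The guided rate is minimax).** *Let $n\ge3$, $p\ge1$, $n_*^{-1/2}\le h\le1$, $d=\lceil20\log n\rceil$ and $\alpha\le1/d$. Put $\varepsilon=h/\sqrt{n_*}+1/\sqrt n$. There are features with $\|\phi\|\le1$ and $s_0=-x$ such that the following holds. For any estimators $\hat q_y$, some instance with $b=B=1$, $\Lambda\le3$, offsets at most $h$ and $\mathcal A\lesssim\varepsilon/d^{2p}$ satisfies*
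$$\max_yD_{KL}(p_\alpha(\cdot|y)\,\|\,\hat q_y)\gtrsim\varepsilon/d^{p}$$
*with probability at least $1/7$.*

Since $p$ is arbitrary, no fixed polylogarithmic multiple of $\mathcal A$ accounts for this error. At $h=1$, the theorem shows that Corollary 1(a) is also optimal. Some similarity between classes is therefore necessary for any polynomial gain.

## 7 Discussion

**Choice of $Q$.** For a given ν, the quantity $n_Q$ is largest when $Q(z)\propto n_z\mathbf 1\{n_z\ge\nu\}$. Optimizing $\varepsilon_Q$ thus reduces to choosing one threshold. By Theorem 2 and Corollary 1(b), uniform $Q$ is polynomially suboptimal in worst-case score error on sufficiently imbalanced power laws.

**Limitations.** Theorem 1 takes $\omega=\lambda=1$. For other weights we prove only Proposition 3, which shows no gain from β. The width $n_*^9$ for independent features is crude, and tuning uses a bound on Δ or $h$. If the classes are known to be identical, pooling is better than the plain output.

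The lower bounds use non-ReLU features in logarithmic dimension, so particular ReLU kernels may admit faster rates. Theorem 2 concerns the score error, through which (1) and (5) both pass, and not the KL error of the final sample. We do not claim that the exponent 2/3 is sharp.

## A Preliminaries

We use two Bernstein inequalities. Each holds with probability $1-\delta$.

- **(V)** [11] For independent centered Hilbert-space vectors with $\|X_i\|\le R$ and $\sum\mathbb E\|X_i\|^2\le V$,
$$\Big\|\sum X_i\Big\|\lesssim\sqrt{V\log(2/\delta)}+R\log(2/\delta).$$
- **(M)** [14] For independent $p\times p$ matrices with $0\preceq W_i\preceq RI$ and $\sum\mathbb EW_i\preceq I$,
$$\Big\|\sum(W_i-\mathbb EW_i)\Big\|\lesssim\sqrt{R\log(2p/\delta)}+R\log(2p/\delta).$$

Union bounds over classes and steps are absorbed in $\tilde O$.

### A.1 Boundedness of the Forward Dynamics

For one sample, let $R=\max\{1,\|x_0\|_\infty/b,\max_j\|\xi_j\|_\infty\}$. Then $\mathbb P(R>s)\le2d(N+1)e^{-s^2/2}$. Put $R_0^2=2\log(8d(N+1)n/\delta)$. Integrating the tail gives
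$$\mathbb P(R>R_0)\le\delta/(4n),\qquad\mathbb E[(R/R_0)^2;\,R>R_0]\le1/n .$$
Set $G=3c_\phi bR_0\sqrt T$. Then $\sum_j\gamma_j\|\phi(x_j,t_j)\|^2\le G^2(R/R_0)^2$. Also
$$\sum_j\gamma_j/\sigma_{t_j}^2\le\int_\alpha^T\sigma_t^{-2}\,dt\lesssim T+\log(1/\alpha).$$
Hence there is $M=\tilde O(1)$ such that $\|Y-\Phi u\|\le MR/R_0$ whenever $\|u\|\le B$.

For the analysis, replace $(\Phi,Y)$ by zero when $R>R_0$. With probability $1-\delta/4$, this changes no sample. In Appendices A–C, empirical quantities refer to the truncated samples, while $H_y$ remains untruncated. Thus
$$\hat H_y\preceq G^2I,\qquad H_y\preceq2G^2I,\qquad\operatorname{tr}H_y\le2dG^2,\qquad0\preceq H_y-\mathbb E\hat H_y\preceq(G^2/n)I.\tag{7}$$

Let $\zeta_y=\Phi_y^*(Y_y-\Phi_yu_y)$. It is an average of $n_y$ independent vectors of norm at most $GM$. By (3) and Cauchy–Schwarz, for every $a$,
$$|\langle\mathbb E\zeta_y,a\rangle|\le(\sqrt{\mathcal A}+M/\sqrt n)\,\|a\|_y,\qquad\operatorname{Var}\langle\zeta_y,a\rangle\le M^2\|a\|_y^2/n_y.\tag{8}$$

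Apply (M) to $\hat H_y$ after conjugating by $(H_y+I/\tau_+)^{-1/2}$. The summands have norm at most $G^2\tau_+/n_y\le G^2/C_1$. For $C_1=\tilde O(1)$ large enough, (7) then gives the first statement below. Inequality (V) and (8) give the second. For all $y$ and all $\mu\ge1/\tau_+$,
$$\tfrac12(H_y+\mu)\preceq\hat H_y+\mu\preceq2(H_y+\mu),\qquad\|\zeta_y\|^2_{(H_y+\mu)^{-1}}=\tilde O\Big(\mathcal A+\frac1n+\frac1{\mu n_y}\Big).\tag{9}$$

### A.2 Gradient Recursions

For a sequence $(w^k)$, define
$$[w]_A=\max_{0\le k\le T_{train}}\sqrt{\frac{k+1}{T_{train}}}\;\|w^k\|_A .$$

**Lemma 1.** *Let $0\preceq\eta A\preceq I$ and $0\le\mu\le1/(\eta T_{train})$, with $A+\mu$ invertible. If $w^{k+1}=(I-\eta A)w^k+\eta f^k$, then*
$$[w]_{A+\mu}\lesssim\frac{\|w^0\|}{\sqrt{\eta T_{train}}}+\log(eT_{train})\,[f]_{(A+\mu)^{-1}}.$$

*Proof.* We have $w^k=(I-\eta A)^kw^0+\eta\sum_{i<k}(I-\eta A)^{k-1-i}f^i$. On $[0,1]$, $s(1-s)^j\le1/(j+1)$. So the first term has squared $(A+\mu)$-norm at most $3\|w^0\|^2/(\eta(k+1))$. For the same reason,
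$$\|\eta(A+\mu)(I-\eta A)^{k-1-i}\|\le2/(k-i).$$
Finally, splitting the sum at $k/2$ gives $\sum_{i<k}(k-i)^{-1}(i+1)^{-1/2}\lesssim\log(ek)/\sqrt{k+1}$. ∎

## B Proof of Theorem 1

Features are common until Section B.4.

### B.1 Reduction of the Game and Proof of Proposition 1

Consider tuples $(a_z)$ indexed by the support of $Q$, with inner product $\sum_zQ(z)\langle a_z,a_z'\rangle$. Let $J$ send a parameter to the constant tuple, so that $J^*a=\bar a$. Put
$$S=(1+\beta)I-\beta JJ^*.$$
This operator equals $1$ on constant tuples and $1+\beta$ on their orthogonal complement. Let $\boldsymbol\Phi,\hat H,H$ act blockwise by $\Phi_z,\hat H_z,H_z$.

The gradient of (4) in $\theta_y$ is $\Phi_y^*r_y$, where
$$r_y=\Phi_yv_y-Y_y,\qquad v_y=(1+\beta)\theta_y-\beta\bar\theta .$$
On the support of $Q$ we have $v=S\theta$. Therefore $\bar v=\bar\theta$, and
$$v^{k+1}=v^k-\eta S\boldsymbol\Phi^*r^k,\qquad r^{k+1}=(I-\eta\boldsymbol\Phi S\boldsymbol\Phi^*)\,r^k.\tag{10}$$

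We have $0\preceq\eta\boldsymbol\Phi S\boldsymbol\Phi^*\preceq I$ and $\|r^0\|\le M$. Hence $\|S^{1/2}\boldsymbol\Phi^*r^k\|^2\le M^2/(\eta k)$, which gives the gradient bound.

By (10), $r^k$ converges geometrically to its projection $r^\infty$ onto $\ker\boldsymbol\Phi^*$. The loss of player $y$ has Hessian $(1+\beta-\beta Q(y))\hat H_y$. That player's largest possible gain is therefore
$$\frac{\|r_y^k-r_y^\infty\|^2}{2(1+\beta-\beta Q(y))},$$
which tends to zero geometrically. ∎

### B.2 Proof of Proposition 2

Put $\mu=1/\tau$, $\mathbf H=S^{1/2}HS^{1/2}$, $\hat{\mathbf H}=S^{1/2}\hat HS^{1/2}$ and $e^k=S^{-1/2}(v^k-u)$. By (10),
$$e^{k+1}=(I-\eta\hat{\mathbf H})e^k+\eta S^{1/2}\zeta,\qquad J^*e^k=\bar\theta^k-\bar u,\qquad\|e^0\|^2\le B^2+\frac{h^2}{1+\beta}.$$

For any tuple $e$, let $a=S^{1/2}e$, so that $J^*e=\bar a$. Jensen's inequality and the definition of Λ give
$$\|\bar a\|_y^2\le\Lambda\sum_zQ(z)\big(\|a_z\|_z^2+\|a_z\|^2/\tau_+\big).$$
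Since $S/\tau_+\preceq\mu I$, it follows that
$$\|J^*e\|^2_{H_y+\mu}\le2\Lambda\|e\|^2_{\mathbf H+\mu},\qquad\text{equivalently}\qquad J^*(\mathbf H+\mu)^{-1}J\preceq2\Lambda(H_y+\mu)^{-1}.\tag{11}$$

**Step 1: concentration.** Let $\ell=\tau_\beta/\nu+\tau/n_Q\le2/C_1$. The $z$-th diagonal block of $S$ is the scalar $1+\beta-\beta Q(z)$, and
$$\tau\,(1+\beta-\beta Q(z))/n_z\le\ell .$$
So one sample contributes at most $G^2\ell$ in norm to $(\mathbf H+\mu)^{-1/2}\hat{\mathbf H}(\mathbf H+\mu)^{-1/2}$. By (7), truncation changes the mean of this operator by at most $G^2\tau_+/n\le G^2\ell$. Inequality (M) gives
$$\|(\mathbf H+\mu)^{-1/2}(\hat{\mathbf H}-\mathbf H)(\mathbf H+\mu)^{-1/2}\|=\tilde O(\sqrt\ell).\tag{12}$$
For $C_1$ large enough, this is at most $1/2$.

Let $\zeta'=\zeta-\mathbb E\zeta$. A sample of class $z$ contributes to $S^{1/2}\zeta'$ a vector whose squared $(\mathbf H+\mu)^{-1}$-norm is at most
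$$4G^2M^2\,\ell\,Q(z)/n_z.\tag{13}$$
Therefore (V) and (8) give
$$\|S^{1/2}\zeta'\|^2_{(\mathbf H+\mu)^{-1}}=\tilde O(\ell),\qquad\|S^{1/2}\mathbb E\zeta\|^2_{(\mathbf H+\mu)^{-1}}=\tilde O(\mathcal A+1/n).$$

**Step 2: decomposition.** Write $e=e_{det}+e_{noise}+e_{rem}$. The three sequences solve the recursion of Lemma 1 with the following data.

| Sequence | Operator | Initial value | Forcing |
|---|---|---|---|
| $e_{det}$ | $\mathbf H$ | $e^0$ | $S^{1/2}\mathbb E\zeta$ |
| $e_{noise}$ | $\mathbf H$ | $0$ | $S^{1/2}\zeta'$ |
| $e_{rem}$ | $\hat{\mathbf H}$ | $0$ | $(\mathbf H-\hat{\mathbf H})(e_{det}+e_{noise})$ |

Lemma 1 gives $[e_{det}]^2_{\mathbf H+\mu}=\tilde O(\mathcal T)$ and $[e_{noise}]^2_{\mathbf H+\mu}=\tilde O(\ell)$. Using (12), it then gives
$$[e_{rem}]^2_{\mathbf H+\mu}=\tilde O(\ell\mathcal T+\ell^2)=\tilde O(\mathcal T).$$
By (11), $J^*(e_{det}+e_{rem})$ satisfies the claimed bound.

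**Step 3: the noise averages out.** We have $e_{noise}^k=\psi_k(\mathbf H)S^{1/2}\zeta'$, where
$$\psi_k(s)=\eta\sum_{i<k}(1-\eta s)^i\le\min\{\tau,1/s\}.$$
For a parameter $a$, let $a'=S^{1/2}\psi_k(\mathbf H)Ja$. Then $\langle a,J^*e^k_{noise}\rangle=\sum_zQ(z)\langle a'_z,\zeta'_z\rangle$. By independence and (8), the variance of this sum is at most
$$M^2\sum_z\frac{Q(z)^2}{n_z}\|a'_z\|_z^2\le\frac{M^2}{n_Q}\langle a,Va\rangle,\qquad V=J^*\psi_k(\mathbf H)^2\,\mathbf HJ .$$

We bound $V$ in two ways. First, $V\preceq\tau^2J^*\mathbf HJ=\tau^2\sum_zQ(z)H_z$. Second, $s\psi_k(s)^2\le2/(s+\mu)$, so (11) gives $V\preceq4\Lambda(H_y+\mu)^{-1}$. Together with (7), these yield
$$\operatorname{tr}((H_y+\mu)V)\le4\Lambda\tau\operatorname{tr}H_y+\tau\max_z\operatorname{tr}H_z=\tilde O(\Lambda\tau).$$
Thus $\mathbb E\|J^*e_{noise}^k\|^2_{H_y+\mu}=\tilde O(\Lambda\tau/n_Q)$.

By (11) and (13), the contribution of a single sample has squared norm $\tilde O(\Lambda\ell/n_Q)$, and $\ell\le1\le\tau$. Inequality (V) therefore gives $\|J^*e_{noise}^k\|^2_{H_y+\mu}=\tilde O(\Lambda\tau/n_Q)$ with high probability, for all $y$ and $k$. ∎

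### B.3 Error of Each Class

Fix any class $y$, possibly with $Q(y)=0$. Let $\eta_\beta=(1+\beta)\eta$ and $\mu_\beta=1/\tau_\beta$. We apply Lemma 1 with $(A,\eta,\mu)=(\hat H_y,\eta_\beta,\mu_\beta)$, using $\|\hat H_ya\|_{(\hat H_y+\mu_\beta)^{-1}}\le\|a\|_{\hat H_y}$. By (9) and Proposition 2,
$$[\bar\theta-\bar u]^2_{\hat H_y}=\tilde O(\Lambda\mathcal T),\qquad\|\bar u-u_y\|^2_{\hat H_y}\le2\Delta^2+8B^2\mu_\beta.\tag{14}$$

**Plain output.** The sequence $w^k=\theta_y^k-u_y$ satisfies
$$w^{k+1}=(I-\eta_\beta\hat H_y)w^k+\eta_\beta\Big(\frac{\zeta_y}{1+\beta}+\frac\beta{1+\beta}\hat H_y(\bar\theta^k-u_y)\Big).$$
Lemma 1, (9) and (14) give
$$\|w^{T_{train}}\|_y^2=\tilde O\Big(\frac1{\tau_\beta}+\frac{\mathcal A+1/n+\tau_\beta/n_y}{(1+\beta)^2}+\Big(\frac\beta{1+\beta}\Big)^2(\Delta^2+\Lambda\mathcal T)\Big).$$
Since $\mathcal E_y(\theta_y)\le2\mathcal A+2\|w\|_y^2$ and $1/n\le1/\tau_+$, this proves (5).

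**Guided output.** Let $w^k=(1+\beta)\theta_y^k-u_y-\beta\bar u$. Then $v_y^k-u_y=w^k-\beta(\bar\theta^k-\bar u)$, and
$$w^{k+1}=(I-\eta_\beta\hat H_y)w^k+\eta_\beta\big(\zeta_y+\beta\hat H_y(\bar\theta^k-\bar u)\big),\qquad\|w^0\|\le h+(1+\beta)B .$$
For $-1<\beta\le0$, we have $\|w^0\|^2/\tau_\beta=\tilde O(\mathcal T)$. The same three estimates give
$$\|w^{T_{train}}\|_y^2=\tilde O(\tau_\beta/n_y+\Lambda\mathcal T).$$
Proposition 2 bounds the remaining term $\beta(\bar\theta-\bar u)$. This proves (6). The KL statements follow from (2).

### B.4 Independent Features

For a function $f$, let $f|_y$ be its vector of values on the noised data of class $y$, weighted by $\sqrt{\gamma_j/n_y}$. Put $\|f\|_\diamond=\max_z\max\{\|f|_z\|,\|f\|_z\}$. The functions $f_y=\theta_y\phi_y$ evolve by
$$f_y\leftarrow f_y-\eta\,\mathsf K_yr_y,\qquad r_y=((1+\beta)f_y-\beta\bar f)|_y-Y_y .$$
Here $\mathsf K_y$ integrates the kernel $\langle\phi_y,\phi_y\rangle$ against the data of class $y$. Let $\mathsf K_y^\circ$ use the kernel of $\phi_1$ instead.

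Both kernels are averages of $m$ independent neuron kernels with the same mean. Each neuron kernel has Hilbert–Schmidt norm at most $2G^2$, for each of the $2K$ norms in $\|\cdot\|_\diamond$. By (V), as maps into $\|\cdot\|_\diamond$,
$$\|\mathsf K_y^\circ\|\le2G^2,\qquad\|\mathsf K_y-\mathsf K_y^\circ\|=\tilde O(m^{-1/2}).$$

Run the recursion with $\mathsf K^\circ$ from any functions and targets with $\max_y\|r_y^0\|\le\rho$. By the second identity in (10), $\sum_zQ(z)\|r_z^k\|^2\le\rho^2$. So $\bar f$ moves by at most $2\eta G^2\rho$ per step. For every class,
$$r_y^{k+1}=(I-\eta_\beta\Phi_y\Phi_y^*)\,r_y^k-\beta(\bar f^{k+1}-\bar f^k)|_y .$$
Hence $\|r_y^k\|\le(1+2G^2\tau_+)\rho$ and $\|f_y^k-f_y^0\|_\diamond=\tilde O(\tau\tau_+\rho)$.

We use this twice. With zero targets, $\rho\le2\beta_+\max_y\|f_y^0\|_\diamond$, so the linear part of any $k\le T_{train}$ steps has norm $\tilde O(\tau_+^2)$. With the true targets and $f^0=0$, the residuals are $\tilde O(\tau_+)$.

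Let $D_k$ be the largest $\diamond$-distance between the independent-feature and common-feature runs at step $k$. Propagating the perturbations $\eta(\mathsf K_y-\mathsf K_y^\circ)r_y$ through the linear part gives
$$D_k\le\tilde O(\tau_+^4m^{-1/2})\,\big(1+\max_{i<k}D_i\big).$$
For $m\ge n_*^9$ and $C_1$ large enough, the prefactor is at most $n_*^{-1/2}/2$. By induction, $D_k^2\le1/n_*\le1/\tau_+$. Both (5) and (6) absorb this error. ∎

### B.5 Proof of Corollary 1

Take $T_{train}=\lceil2G^2\tau_+\rceil\le n_*$ and $\eta=\tau/T_{train}$. If a prescribed τ is below 1, the untrained network already meets the bound, because $\mathcal E_y(0)\le2M^2$.

**(a)** Take $\tau=\sqrt{n_*}/(2C_1)$. Remark 1 gives $\beta^2\Lambda=\tilde O(1)$ and $\beta^2\Delta^2=\tilde O(n_*^{-1/2})$. Also $\mathcal T=\tilde O(\mathcal A+n_*^{-1/2})$. Substitute into (5).

**(b)** Write $\varepsilon=\varepsilon_Q$ and take $\tau=1/(C_1\varepsilon)$. Then $C_1\tau_\beta=\max\{1/\varepsilon,1/(n_*\varepsilon^3)\}\le n_*$. Both $\tau/((1+\beta)n_*)$ and $\tau/n_Q$ are at most ε. Finally,
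$$(\tau_\beta/\nu)^2\le\max\{(\varepsilon\nu)^{-2},(n_*\nu\varepsilon^3)^{-2}\}\le\varepsilon .$$

**(c)** Let $\varepsilon=h/\sqrt{n_*}+1/\sqrt n\ge1/n_*$. Take $\tau=1/(C_1\varepsilon)$, and choose β so that $\tau_\beta=\min\{\tau,h\sqrt{n_*}\}$. Then $\tau_\beta/n_*\le\varepsilon$ and $\mathcal T=\mathcal A+\tilde O(\varepsilon)$. Substitute into (6). ∎

## C Proof of Proposition 3

Fix a class and absorb λ into $\Phi_y$ and $Y_y$. Let $\hat L$ be its denoising loss and $\hat u$ a minimizer of $\hat L$ on the ball. On the ball,
$$g(\theta):=\hat L(\theta)-\hat L(\hat u)\ge\tfrac12\|\theta-\hat u\|^2_{\hat H_y}.$$
Whatever the opponents play in their balls, the mutual loss is $\tilde O(1)$-Lipschitz in $\|\cdot\|_{\hat H_y}$.

Let $F_k$ be the player's objective at step $k$. It is convex and $1/\eta$-smooth, so the projected step satisfies
$$F_k(\theta^{k+1})-F_k(\hat u)\le c_k:=\frac{\|\theta^k-\hat u\|^2-\|\theta^{k+1}-\hat u\|^2}{2\eta}.$$
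Thus $g(\theta^{k+1})\le\tilde O(\beta)\sqrt{g(\theta^{k+1})}+c_k$, which implies $g(\theta^{k+1})\le\tilde O(\beta^2)+2c_k$. Telescoping and convexity give $g(\theta^{av})=\tilde O(\beta^2+1/\tau)$ for the average $\theta^{av}$ of $\theta^1,\dots,\theta^{T_{train}}$.

A deviation to θ gains at most
$$g(\theta^{av})-g(\theta)+\tilde O(\beta)\big(\sqrt{g(\theta^{av})}+\sqrt{g(\theta)}\big)\le2g(\theta^{av})+\tilde O(\beta^2).$$
This bounds the Nash gap.

By (3), the untruncated mean of $2(\hat L(\theta)-\hat L(0))$ is $\mathcal E_y^\lambda(\theta)-\mathcal E_y^\lambda(0)$. The constant $\bar{\mathcal C}$ cancels in this difference. Apply (V) to $\hat H_y$ in Hilbert–Schmidt norm and to $\Phi_y^*Y_y$. The empirical and population differences then agree within $\tilde O(B/\sqrt{n_y})$, uniformly on the ball. The bound on $\mathcal E_y^\lambda$ follows. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

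Write $\tilde\Omega$ for a lower bound up to $\operatorname{polylog}(n_*)$ factors, and let $\Gamma=T-\alpha\ge1$. It suffices to bound the average error over classes. Expectations in this proof use untruncated samples.

**Case 1: $\tau\le n_*^{4/7}$.** Take $d=1$, $a=n_*^{-2/7}$, data $\mathcal N(a,1)$ and $\phi=ae^{-t}$. The true score corresponds to $\theta=1$. Each $\hat H_y$ equals the constant
$$H=a^2\sum_j\gamma_je^{-2t_j},\qquad a^2\lesssim H\le a^2/2 .$$
Averaging the updates gives $1-\mathbb E\bar\theta=(1-\eta H)^{T_{train}}\ge1-\tau H\ge1/2$. The average error is therefore at least $H/4\gtrsim n_*^{-4/7}$.

**Case 2: $\tau>n_*^{4/7}$.** Let $D=2^{d-1}$ be the largest power of two not exceeding $\min\{\tau_\beta,n_*^{5/7}\}$. Put $q=D/n_*\le n_*^{-2/7}$. Take data $\mathcal N(0,I_d)$, so that the true score corresponds to $\theta=0$.

The features are $\operatorname{sign}(x^{(1)})$ and the $D$ indicators of the orthants of $(x^{(2)},\dots,x^{(d)})$. The rows of θ evolve separately, and we keep only the first. For this row,
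$$H=\operatorname{diag}\big(\Gamma,\,(\Gamma/D)I_D\big).$$
One sample contributes $\sum_j\gamma_j\rho_j\phi(x_j)$ to the average $\zeta_y$, where $\rho_j=x_j^{(1)}-\xi_j^{(1)}/\sigma_{t_j}$.

The centered Gaussian $\rho_j$ is independent of $x_j$, so $\mathbb E\zeta_y=0$. For $l\ne j$, however,
$$\mathbb E[\rho_jx_l^{(1)}]=\mathbb E[\rho_j\rho_l]=e^{-t_j-t_l}.$$
The points $x_j$ and $x_l$ share an orthant with probability
$$p_{jl}=\big(1-\arccos(e^{-t_j-t_l})/\pi\big)^{d-1},$$
independently of their first coordinates. Define
$$\Sigma=\sum_{j\ne l}\gamma_j\gamma_l\,e^{-t_j-t_l}p_{jl}.$$

Since $\arccos(e^{-s})\le\sqrt{2s}$, we have $p_{jl}\ge1-2/\pi$ when $t_j,t_l\le d^{-2}$. These levels have total weight at least $d^{-2}/2$, and each has weight at most $d^{-2}/4$. Hence $\Sigma\gtrsim d^{-4}$.

*Expansion.* By (10), $v^{k+1}=(I-\eta S\hat H)v^k+\eta S\zeta$. Write $v=v_{(1)}+v_{(2)}+v_{(3)}$, where all three sequences start at zero and
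$$\begin{aligned}v_{(1)}^{k+1}&=(I-\eta SH)v_{(1)}^k+\eta S\zeta,\\ v_{(2)}^{k+1}&=(I-\eta SH)v_{(2)}^k+\eta S(H-\hat H)v_{(1)}^k,\\ v_{(3)}^{k+1}&=(I-\eta S\hat H)v_{(3)}^k+\eta S(H-\hat H)v_{(2)}^k.\end{aligned}$$

Every sample has $\|\Phi H^{-1/2}\|^2\le D+1$. Apply (M), (V) and (8) with $\delta=n_*^{-C}$. With probability $1-\delta$, for all $y$,
$$\|H^{-1/2}(\hat H_y-H)H^{-1/2}\|+\|\zeta_y\|_{H^{-1}}=\tilde O(\sqrt q).$$
Apply Lemma 1 with $\mu=0$ to $S^{-1/2}v_{(i)}$. This gives $[v_{(i)}]_H=\tilde O(q^{i/2})$ for $i=1,2,3$.

These bounds also hold in root mean square. Indeed, the three recursions are always nonexpansive in the variables $S^{-1/2}v_{(i)}$, and $1+\beta\le T_{train}$. So the sequences are bounded by $\operatorname{poly}(n_*)\max_y\|\zeta_y\|$, whose fourth moment is polynomial in $n_*$. For large $C$, the exceptional event is negligible.

*Spread between classes.* Let $\psi_k^\beta$ denote $\psi_k$ with step $\eta_\beta$. Then
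$$v^k_{(1),y}=\psi_k(H)\bar\zeta+\psi_k^\beta(H)(\zeta_y-\bar\zeta).$$
Since $\tau_\beta\Gamma/D\ge1$, we have $\psi_k^\beta(\Gamma/D)\gtrsim D/\Gamma$ for $k\ge T_{train}/2$.

The orthant block of $\zeta_y$ has expected squared norm at least $\Sigma/n_y$. Subtracting $\bar\zeta$ multiplies the class average of this quantity by $1-1/K\ge1/2$. The higher-order terms have mean square $\tilde O(q^2)$. Hence, at the last step,
$$\frac1K\sum_y\mathbb E\|v_y-\bar v\|_H^2=\tilde\Omega(q).\tag{15}$$

*Common bias.* The part of $v^k_{(1),y}$ that depends on the data of class $y$ is $W_k\zeta_y$, where
$$W_k=\tfrac1K\psi_k(H)+\big(1-\tfrac1K\big)\psi_k^\beta(H)=\operatorname{diag}(w_k',\,w_kI_D).$$
Here $w_k\ge0$, and $w_k\gtrsim D/\Gamma$ for $k\ge T_{train}/2$. The sign coordinate of $\mathbb E[(\hat H_y-H)v^k_{(1),y}]$ equals
$$\frac1{n_y}\sum_{j,l}\gamma_j\gamma_l\,\mathbb E\Big[\rho_j\Big(w'_k\operatorname{sign}x_j^{(1)}+w_k\operatorname{sign}(x_l^{(1)})\,\mathbf 1\{\text{same orthant}\}\Big)\Big]=\sqrt{\frac2\pi}\,\frac{w_k\Sigma}{n_y}.$$
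So the sign coordinate of $\mathbb E\bar v_{(2)}$ at the last step is
$$-\sqrt{\frac2\pi}\;\Sigma\,\Big(\frac1K\sum_y\frac1{n_y}\Big)\;\eta\sum_{k<T_{train}}(1-\eta\Gamma)^{T_{train}-1-k}\,w_k .$$
The terms with $k\ge T_{train}/2$ show that its magnitude is $\tilde\Omega(q)$. We also have $\mathbb E\bar v_{(1)}=0$, and $\bar v_{(3)}$ is $\tilde O(q^{3/2})$ in root mean square. Therefore
$$\mathbb E\|\bar\theta\|_H^2\ge\|\mathbb E\bar v\|_H^2=\tilde\Omega(q^2).\tag{16}$$

*Conclusion.* Since $\theta_y-\bar\theta=(v_y-\bar v)/(1+\beta)$, equations (15) and (16) give
$$\frac1K\sum_y\mathbb E\|\theta_y\|_H^2=\tilde\Omega\Big(q^2+\frac q{(1+\beta)^2}\Big).$$
If $\tau_\beta\ge n_*^{5/7}$, the first term is at least $n_*^{-4/7}/4$. Otherwise, the second is at least $\tau^2/(2\tau_\beta n_*)\ge n_*^{-4/7}/2$. ∎

### D.2 Proof of Theorem 3

We use Assouad's method [15]. Choose a set of perturbed classes and parameters $(J,a)$ according to which term of ε is larger.

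- If $1/\sqrt n$ is larger, perturb all classes, with $J=\lfloor\sqrt n\rfloor$ and $a=(d^pn)^{-1/2}$.
- Otherwise, perturb only a rarest class, with $J=\lfloor h\sqrt{n_*}\rfloor$ and $a=(d^pn_*)^{-1/2}$.

In both cases, $Ja\le d^{-p/2}\le1/2$ and $Ja^2\asymp\varepsilon/d^p$. The number of perturbed samples times $a^2$ equals $d^{-p}$.

**The family.** By Hoeffding's inequality and a union bound, there are $w_1,\dots,w_J\in\{\pm1\}^d$ with $|\langle w_k,w_l\rangle|\le d/2$ for $k\ne l$. For $\chi\in\{\pm1\}^J$, define
$$g_t(x)=ae^{-\sigma_t^2d/2}\sum_k\chi_k\sin(e^{-t}\langle w_k,x\rangle).$$
Give the perturbed classes density $1+g_0$ relative to $\mathcal N(0,I)$, and give the others the law $\mathcal N(0,I)$. By reversibility of the forward process, the perturbed relative density at time $t$ is $1+g_t$. Since $|g_t|\le1/2$, we have $b=1$ and $\Lambda\le3$.

When $e^{-2t}\ge1/2$, two distinct sines in $g_t$ have Gaussian inner product at most $e^{-d/4}$ in absolute value, because $\|w_k\pm w_l\|^2\ge d$. The same holds for the corresponding cosines.

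**Approximation error.** Take
$$\phi_k=J^{-1/2}e^{-t-\sigma_t^2d/2}\cos(e^{-t}\langle w_k,x\rangle),\qquad u=a\sqrt J\,(\chi_kw_k)_k .$$
Then $u\phi=\nabla g_t$ and $\|u\|=aJ\sqrt d$. This norm is at most 1, and in the second case it is at most $h$. Use the comparator $u$ for the perturbed classes and $0$ for the others.

When $e^{-2t}\ge1/2$, use the inner-product bound and $\sigma_t^2\ge t$. Otherwise, use the triangle inequality. Together these give
$$\mathbb E_{\mathcal N(0,I)}\|\nabla g_t\|^2\le Ja^2(2de^{-dt}+e^{-2t}).$$
The right side decreases in $t$, so its sum over the grid is at most $3Ja^2$. The true score is $-x+\nabla g_t/(1+g_t)$, and $|g_t|\le Ja$. Hence $\mathcal A\le6(Ja)^2Ja^2\lesssim\varepsilon/d^{2p}$.

**Testing.** Let $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Flipping one sign changes the law of one perturbed sample by at most $a^2$ in $d_H^2$. The laws of the whole data set are then within total variation $d^{-p/2}\le1/2$.

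For uniform χ, every estimator $\hat\chi$ therefore misses each sign with probability at least $1/4$. Consequently, it misses at least $J/8$ signs with probability at least $1/7$.

Fix a perturbed class $y$, and let $\hat\chi$ minimize $d_H(p_\alpha^{\chi'},\hat q_y)$ over $\chi'$. At time $\alpha\le1/d$, the damping factor in $g_\alpha$ is at least $1/e$, and the Gram matrix of the sines is at least $I/4$. Thus
$$D_{KL}(p_\alpha^\chi\|\hat q_y)\ge d_H^2(p_\alpha^\chi,\hat q_y)\ge\tfrac14d_H^2(p_\alpha^\chi,p_\alpha^{\hat\chi})\gtrsim a^2\,\#\{k:\hat\chi_k\ne\chi_k\}.$$
For some χ, the right side is $\gtrsim Ja^2\asymp\varepsilon/d^p$ with probability at least $1/7$. ∎
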